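# On the Error Exponents of Tests for Uniformity of a Multinomial Distribution with an Arbitrary Number of Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $n$ is classified into $N$ cells, and equality of the cell probabilities is tested. For all $n$, $N$ and every alternative $P$ we find the best pairs of error exponents of permutation invariant tests, with an additive error of order $d(P)\log(nN)$. The factor $d(P)$ never exceeds $1+2\sqrt n$, and it is bounded if the expected cell frequencies are bounded or take a bounded number of values. To this accuracy the optimum is attained by the sum of a convex function of the cell frequencies, the function depending on $P$ and on the required errors.

As a consequence, the minimax risk against alternatives at total variation distance at least $\epsilon$ is determined up to a factor $(nN)^{O(1)}$ for all $n,N,\epsilon$. This gives the minimal sample size with its sharp constant whenever the risk $\delta$ satisfies $\log(1/\delta)\gg\log(N/\epsilon)$. It also gives the minimax exponent in two regimes left open by earlier work: $n\asymp N$ with $\epsilon$ fixed, and $n\asymp N/\epsilon^2$ with $\epsilon\to0$, $\log n=o(N)$. Exponents of order $\log(nN)$ or less are not covered.

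## 1. Introduction

Suppose that $n$ independent particles fall into $N\ge2$ cells with probabilities $P=(p_1,\dots,p_N)$, and let $\eta_1,\dots,\eta_N$ be the cell frequencies. The hypothesis $H_0$ states that $P$ equals $P_0=(N^{-1},\dots,N^{-1})$. Most tests in use reject $H_0$ for large values of
$$S_N^h=\sum_{m=1}^N h(\eta_m).$$
Following Mirakhmedov (2022), we call them *$h$-tests*. Examples are the chi-square, likelihood ratio and empty cells tests. A test, possibly randomized, is called *invariant* if it does not depend on the numbering of the cells.

There is an extensive theory which compares $h$-tests with each other as $N\to\infty$. The paper just cited surveys it and develops its intermediate branch, in which the size tends to zero and the power stays away from zero and one. That theory leads to three questions.

- Which pairs of error probabilities can invariant tests attain at a given alternative, when both errors are small?
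- How much is lost by considering $h$-tests only? The most powerful invariant test is based on the permanent of the matrix $(p_l^{\eta_m})$, which is not a sum over the cells.
- Which test is best among all tests when only the distance from $P$ to $P_0$ is specified, and what is its risk?

We answer these questions on the logarithmic scale, by inequalities valid for all $n$ and $N$. Theorem 3.1 gives a variational formula for the optimal errors, with a remainder of order $d(P)\log(nN)$. If $\max_m np_m$ is bounded, it determines both errors up to powers of $nN$.

Theorem 3.2 converts this into a comparison of sample sizes. For example, let $n\asymp N$, let $\max_m np_m$ be bounded, and let both errors be exponentially small. Then any invariant test is matched at $P$ by a suitable $h$-test with $O(\log n)$ more observations.

Theorems 3.3–3.5 treat the third question, mainly for the total variation distance. They cover the regime $n\asymp N/\epsilon^2$, posed as an open problem by Gupta and Price (2022), under the condition $\log n=o(N)$. In that regime the minimax exponent is attained by an $h$-test with $h(x)=\log(1+\gamma\rho^x)$.

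Section 2 describes earlier work. The results are stated in Section 3, discussed in Section 4 and proved in Section 5. Four auxiliary assertions are placed in the Appendix.

## 2. Brief survey

We write $\lambda_n=n/N$ and $L=\log(nN)$. The Poisson distribution with mean $\lambda$ is $\pi_\lambda$, and $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence. The letter $C$ denotes absolute constants, which may change from line to line. A sequence of models is *sparse* if $\lambda_n\to\lambda\in(0,\infty)$, *very sparse* if $\lambda_n\to0$ and $n\lambda_n\to\infty$, and *dense* if $\lambda_n\to\infty$.

**A given alternative.** For fixed $N$, Hoeffding (1965) found the optimal relation between the two error exponents. For growing $N$, the chi-square test is Pitman optimal among $h$-tests (Holst 1972). Bahadur slopes were obtained by Ronzhin (1984) for sparse models under the Cramér condition, and by Quine and Robinson (1985) for the chi-square and likelihood ratio tests. Intermediate slopes are due to Ivchenko and Mirakhmedov (1995) and Mirakhmedov (2022).

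The closest predecessor of Theorem 3.1 that we know is the work of Chen and Wang (2019) on anonymous detection. They found the limiting exponents of invariant tests for independent observations, with a fixed finite alphabet and a fixed number of different distributions. Their minimum divergence problem has the same form as (3.3) below, without the constraint on the mean. Here the frequencies are dependent, their range grows, and all $N$ probabilities may differ.

**A given distance.** Consider the alternatives at total variation distance at least $\epsilon$ from $P_0$. After Paninski (2008), Diakonikolas, Gouleakis, Peebles and Price (2018) showed that the sample size needed for risk $\delta$ has order
$$\epsilon^{-2}\big(\sqrt{N\log(1/\delta)}+\log(1/\delta)\big).$$
Kim (2026) treats two separately prescribed errors, also up to constants.

Sharp constants are known in the following cases.

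- Huang and Meyn (2013) found the optimal exponents for very sparse models and fixed $\epsilon$.
- For $\epsilon\to0$, Gupta and Price (2022) attained the exponent $n^2\epsilon^4/N$ when $\lambda_n\epsilon^2\to0$ and $N\ge C\log n$. They showed that $n\epsilon^2/2$ is optimal when $\lambda_n\epsilon^2\to\infty$, and left the case $\lambda_n\epsilon^2\asymp1$ open.
- Kipnis (2026) treats the regime in which the minimax risk has a nontrivial limit.

**Borrowed ideas.** Our upper bounds are Chernoff bounds, and the lower bound starts from the usual exponential change of measure. Assertion 3 follows an argument of Han and Niles-Weed (2024); related approximations of permanents were given by Anari, Charikar, Shiragur and Sidford (2021). Assertion 2 combines the monotonicity found by Efron (1965) with the path method of Jerrum and Sinclair (1989).

The reduction to two-valued alternatives by convexity appears in Diakonikolas et al. (2018) and goes back to Cohen and Sackrowitz (1975). The counting argument for Theorem 3.3(iii) is that of Acharya et al. (2011). The $\log\cosh$ statistic is familiar from the Gaussian sequence model; see Ingster and Suslina (2003).

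## 3. New results

Let $\alpha(\phi)$ be the size of a test $\phi$ and $\beta(\phi,P)$ its second kind error. For real $a,b$ put
$$r(\phi,P)=e^a\alpha(\phi)+e^b\beta(\phi,P).$$
If $r\le1$, then $\alpha\le e^{-a}$ and $\beta\le e^{-b}$. Conversely, these two inequalities give $r\le2$.

Let $G$ be a distribution on $[0,\infty)$ with finite support and mean one. Denote by $\mathcal F(G)$ the set of functions
$$f(x)=\int c(u)u^x\,dG(u),\quad x=0,1,\dots,\qquad\text{where } c>0,\quad \int\log c\,dG=0,$$
with $0^0=1$. By the Cauchy–Schwarz inequality, $\log f$ is convex. For $\lambda,z>0$ and $0<s<1$ set
$$J(f,z)=\lambda+\lambda\log\frac z\lambda-\log\sum_{x\ge0}\frac{z^xf(x)^s}{x!},\qquad F(G,\lambda,s)=\sup_{f\in\mathcal F(G),\ z>0}J(f,z),\tag{3.1}$$
$$I(G)=\sup_{0<s<1}\big\{NF(G,\lambda_n,s)-(1-s)a-sb\big\}.\tag{3.2}$$

For an alternative $P\ne P_0$, let $G_P$ be the empirical distribution of $Np_1,\dots,Np_N$. Let $v$ be the number of distinct values among the $p_m$, and put
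$$\omega=n(p_{\max}-p_{\min}),\qquad \tau=\log(p_{\max}/p_{\min})\le\infty,$$
$$d(P)=\min\big\{v,\ 1+\omega,\ 1+\sqrt{\omega\tau},\ 1+2\sqrt n\big\}.$$

**Theorem 3.1.** Let $n\ge1$, $N\ge2$, $P\neq P_0$ and $a,b\in\mathbb R$.

(i) For some $f\in\mathcal F(G_P)$, the $h$-test with $h=\log f$ and critical region $\{S_N^h>a-b\}$ satisfies
$$r(\phi,P)\le6\sqrt n\,\exp\{-I(G_P)\}.$$

(ii) Every invariant test satisfies
$$r(\phi,P)\ge\exp\{-I(G_P)-C\,d(P)L\}.$$

**Remark 3.1.** If $G$ has no atom at zero, then
$$F(G,\lambda,s)=\min\Big\{(1-s)D(\nu\|\pi_\lambda)+s\int D(Q_u\|\pi_{\lambda u})\,dG(u)\Big\}.\tag{3.3}$$
The minimum is over families of distributions $Q_u$ on $\{0,1,\dots\}$ whose mixture $\nu=\int Q_u\,dG$ has mean $\lambda$. Only the mixture enters the first term, because the cells are indistinguishable under $H_0$.

**Theorem 3.2.** There is an absolute constant $C_0$ with the following property. Let an invariant test based on $n$ observations have $\alpha\le e^{-a}$ and $\beta\le e^{-b}$ at $P$, where $\min(a,b)\ge C_0d(P)L$. Then the same two bounds hold for some $h$-test, with convex $h$ depending on $P,a,b$, based on
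$$n'=\Big\lceil n\Big(1+\frac{C_0\,d(P)L}{\min(a,b)}\Big)\Big\rceil$$
observations.

We turn to composite alternatives. For a set $\Im$ of alternatives put
$$R(\Im)=\inf_\phi\sup_{P\in\Im}r(\phi,P),$$
where the infimum is over all tests, invariant or not. For $0<\epsilon\le1-1/N$ let
$$\Im_\epsilon=\Big\{P:\ \tfrac12\sum_m|p_m-N^{-1}|\ge\epsilon\Big\}.$$
For $0<w\le1-\epsilon$, let $G_w$ have masses $w$ and $1-w$ at the points
$$u_+=1+\frac\epsilon w,\qquad u_-=1-\frac\epsilon{1-w}.$$
Below, $k$ runs over the integers with $1\le k\le N(1-\epsilon)$.

**Theorem 3.3.** Let $n\ge1$, $N\ge2$, $0<\epsilon\le1-1/N$ and $a,b\in\mathbb R$.

(i) We have
$$\Big|\log R(\Im_\epsilon)+\min_kI(G_{k/N})\Big|\le CL.$$

(ii) There is an $h$-test with
$$h(x)=\log(1+\gamma\rho^x),\qquad\gamma>0,\quad0\le\rho<1,\tag{3.4}$$
such that
$$\sup_{P\in\Im_\epsilon}r(\phi,P)\le6\sqrt n\,\exp\Big\{-\inf_{1/N\le w\le1-\epsilon}I(G_w)\Big\}.$$

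(iii) For every nonempty set $\Im$ of alternatives closed under permutations of the cells,
$$\Big|\log R(\Im)+\inf_{P\in\Im}I(G_P)\Big|\le C\sqrt n\,L.$$

Let $R_n$ denote $R(\Im_\epsilon)$ for $a=b=0$, that is, the minimax sum of the two errors. Part (i) says that $-\log R_n=E(n)+O(L)$, where
$$E(n)=N\min_k\sup_{0<s<1}F(G_{k/N},n/N,s).$$
Apart from $k$, this expression involves three real variables only.

**Theorem 3.4.** Let $n^*$ be the least $n$ with $R_n\le\delta$, and let $n_0$ be the least $n$ with $E(n)\ge\log(1/\delta)$. If $N,\epsilon,\delta$ vary in such a way that $\log(1/\delta)/\log(N/\epsilon)\to\infty$, then $n^*/n_0\to1$.

**Theorem 3.5.** Let $n,N\to\infty$.

(i) If $\lambda_n\to\lambda\in(0,\infty)$ and $\epsilon\in(0,1)$ is fixed, then
$$-\log R_n=N\inf_{0<w\le1-\epsilon}\ \sup_{0<s<1}F(G_w,\lambda_n,s)+O(\log n).$$
An $h$-test of the form (3.4), with parameters depending on $n,N,\epsilon$, has maximal risk at most $n^{O(1)}R_n$. The implied constants depend on $\lambda$ and $\epsilon$.

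(ii) If $\epsilon\to0$, $2\epsilon\sqrt{\lambda_n}\to\theta\in(0,\infty)$ and $\log n=o(N)$, then
$$-\frac{\log R_n}N\to\mathcal E(\theta):=\max_{0\le s\le1}\Big\{\frac{s\theta^2}2-\log \mathbf E\cosh^s(\theta Z)\Big\},$$
where $Z$ is standard normal. This exponent is attained by the critical region
$$\sum_{m=1}^N\log\cosh\big(2\epsilon(\eta_m-\lambda_n)\big)>N\theta^2/2.$$

**Remark 3.2.** The last test also has the form (3.4), because adding a linear function to $h$ changes $S_N^h$ by a constant. The case $\rho=0$ of (3.4) is the empty cells test.

## 4. Concluding remarks

**The very sparse and sparse models.** Suppose that $\max_m np_m$ is bounded, as in Ronzhin (1984). Then $d(P)L=O(\log n)$. By Theorem 3.2, the class of $h$-tests has efficiency one relative to all invariant tests as soon as both error exponents are much larger than $\log n$. If both are of order $n$, then $n'=n+O(\log n)$. With no condition on $P$, exponents of order $n$ still give $n'=n+O(\sqrt n\log n)$.

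**The dense models.** If $\max_m|Np_m-1|\le\delta_n\le1/2$, then $d(P)\le1+3\delta_n\sqrt{\lambda_n}$. Thus the remainder stays logarithmic for $\delta_n=O(\lambda_n^{-1/2})$.

The function in Theorem 3.5(ii) satisfies $\mathcal E(\theta)\sim\theta^4/16$ as $\theta\to0$ and $\mathcal E(\theta)\sim\theta^2/8$ as $\theta\to\infty$. It therefore joins the two exponents $n^2\epsilon^4/N$ and $n\epsilon^2/2$ of Gupta and Price (2022).

The following questions are not settled here.

- Can $L$ in Theorem 3.3(i) be replaced by a quantity negligible relative to every divergent exponent, for $\epsilon$ bounded away from one?
- Is $n'-n$ bounded for sparse models with bounded expected frequencies and exponentially small errors?
- What is the smallest factor that can replace $d(P)$ in Theorem 3.1?

## 5. Proofs

Let $\Omega=\{x\in\mathbb Z_+^N:\sum_m x_m=n\}$. We write $M_P$ and $M_0$ for the multinomial distributions on $\Omega$ under $P$ and $P_0$.

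**Lemma 5.1.**

(i) $J$ is jointly concave in $(s,\,s\log c,\,\log z)$. Hence $F$ is concave in $s$.

(ii) Let $t\ge0$. Suppose that for each $f'\in\mathcal F(G')$ there is $f\in\mathcal F(G)$ with $f'(x)\ge e^{-tx}f(x)$ for all $x$. Then $F(G',\lambda,s)\le F(G,\lambda,s)+\lambda t$.

(iii) Let $G$ have no atom at zero. Then $J$ has a unique maximizer $(c,z)$, which is continuous in $s$. At this point
$$\nu(x)\propto\frac{z^xf(x)^s}{x!},\qquad Q_u(x)=\nu(x)\frac{c(u)u^x}{f(x)}\tag{5.1}$$
are probability distributions, $\int Q_u\,dG=\nu$, and $\nu$ has mean $\lambda$. Formula (3.3) holds, and its minimum is attained at (5.1).

(iv) $F(G,\lambda,s)/\lambda$ is nondecreasing in $\lambda$.

*Proof.* (i) The function $\log f(x)$ is convex in $\log c$. Its perspective $s\log f(x)$ is therefore convex in $(s,s\log c)$. The logarithm of a sum of exponentials of convex functions is convex.

(ii) This follows from $J(f',z)\le J(f,ze^{-st})+\lambda st$.

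(iii) For fixed $s$, the function $J$ is strictly concave in $(\log c,\log z)$ on the space $\int\log c\,dG=0$. If $g$ is the least mass of $G$, then $f(x)\ge g\,(\max c)\,u_{\min}^x$. Hence
$$J\le\lambda+\lambda\log(z/\lambda)-zu_{\min}^s-s\log(g\max c).$$
So $J\to-\infty$ at infinity, locally uniformly in $s$. This gives existence, uniqueness and continuity of the maximizer.

Stationarity in $\log z$ says that $\nu$ has mean $\lambda$. Stationarity in $\log c$ says that the total mass of $Q_u$ does not depend on $u$. Since $\int Q_u\,dG=\nu$, this mass is one.

Now take any family $Q'_u$ whose mixture $\nu'$ has mean $\lambda$. We have $\pi_{\lambda u}(x)=\pi_\lambda(x)u^xe^{\lambda(1-u)}$ and $\int(1-u)\,dG=\int\log c\,dG=0$. The log-sum inequality gives
$$\int D(Q'_u\|\pi_{\lambda u})\,dG=\int\sum_xQ'_u(x)\log\frac{Q'_u(x)}{\pi_\lambda(x)c(u)u^x}\,dG\ge\sum_x\nu'(x)\log\frac{\nu'(x)}{\pi_\lambda(x)f(x)}.$$
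So the expression in (3.3) is at least
$$\sum_x\nu'(x)\log\frac{\nu'(x)}{\pi_\lambda(x)f(x)^s}=D(\nu'\|\nu)+J(f,z)\ge F(G,\lambda,s).$$
Equality holds throughout for $Q'_u=Q_u$.

(iv) If $G$ has no atom at zero, thin the minimizing family in (3.3) with retention probability $\rho<1$. Assertion 4 gives $F(G,\rho\lambda,s)\le\rho F(G,\lambda,s)$.

In general, let $G^t$ be the image of $G$ under $u\mapsto e^{-t}u+1-e^{-t}$. By (ii),
$$F(G^t,\lambda,s)\le F(G,\lambda,s)+\lambda t.\tag{5.2}$$
Also $F(G^t,\lambda,s)$ is a supremum of functions continuous in $t\ge0$. Hence it tends to $F(G,\lambda,s)$ as $t\downarrow0$, and (iv) follows. ∎

**Lemma 5.2.** Let $\lambda=\lambda_n$, $f\in\mathcal F(G)$, $z>0$ and $0<s<1$. The function
$$\psi(u)=\log\sum_{x\ge0}\frac{(zu)^xf(x)^{s-1}}{x!}$$
is concave on $[0,\infty)$. If $\int\psi\,dG_P\le\int\psi\,dG$, then the test $\{S_N^h>a-b\}$ with $h=\log f$ satisfies
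$$\max\{e^a\alpha,\ e^b\beta\}\le e\sqrt n\,\exp\{(1-s)a+sb-NJ(f,z)\}.$$

*Proof.* Concavity follows from Assertion 1. Put $H=\sum_xz^xf(x)^s/x!$. By Jensen's inequality,
$$\int\psi\,dG=\int\log(ce^\psi)\,dG\le\log\int ce^\psi\,dG=\log H.$$
Extending the summation from $\Omega$ to $\mathbb Z_+^N$, we get
$$\mathbf E_0e^{sS_N^h}\le\frac{n!}{(Nz)^n}H^N,\qquad \mathbf E_Pe^{-(1-s)S_N^h}\le\frac{n!}{(Nz)^n}\exp\Big\{N\int\psi\,dG_P\Big\}\le\frac{n!}{(Nz)^n}H^N.$$
Since $n!\le e\sqrt n\,(n/e)^n$, the common bound is at most $e\sqrt n\,e^{-NJ(f,z)}$. Apply Markov's inequality. ∎

**Proof of Theorem 3.1(i).** Use Lemma 5.2 with $G=G_P$. The least value of $r$ is positive, so the lemma shows that $I(G_P)<\infty$. Since $2e<6$, a nearly optimal choice of $(s,f,z)$ gives the claim. ∎

In the next two lemmas all $p_m$ are positive and $s\in(0,1)$ is fixed. Take $f,z,\nu,Q_u$ from Lemma 5.1(iii) with $G=G_P$ and $\lambda=\lambda_n$. Write $Q_m$ for $Q_{Np_m}$, and let $Q=Q_1\otimes\dots\otimes Q_N$. With $h=\log f$ put
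$$T(x)=\sum_mx_m,\qquad Y(x)=\sum_mh(x_m)-N\sum_y\nu(y)h(y).$$
Then $\nu=N^{-1}\sum_mQ_m$, $\mathbf E_QT=n$ and $\mathbf E_QY=0$. For $t\le1-s$ the sequence
$$y!\,Q_m(y)e^{th(y)}\propto(zNp_m)^ye^{-(1-s-t)h(y)}\tag{5.3}$$
is log-concave.

The following lemma takes the place of a local limit theorem. Its constant does not depend on $P$ or $s$.

**Lemma 5.3.** With $K=CL$, the set $W=\{x\in\Omega:\ s(1-s)|Y(x)|\le K\}$ satisfies $Q(W)\ge e^{-K}$.

*Proof.* *Step 1.* We show that for $t\le1-s$,
$$H_t:=\sum_{x\in\Omega}Q(x)e^{tY(x)}\ge\frac1{8n^2}.\tag{5.4}$$
Choose $\zeta$ so that $T$ has mean $n$ under the product distribution $\tilde Q\propto Qe^{tY+\zeta T}$. Under $\tilde Q$ the variable $T$ is log-concave, hence unimodal. Its variance is at most $n$, by (5.3) and Assertion 1.

If a mode is at least $n$, Markov's inequality gives $\tilde Q(T\le n)\ge1/(n+1)$. Hence $\tilde Q(T=n)\ge(n+1)^{-2}$.

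Otherwise the probabilities do not increase from $n$ on. The inequalities of Cantelli and Chebyshev give
$$\tilde Q(n\le T<3n)\ge\frac1{n+1}-\frac1{4n}\ge\frac1{4n}.$$
In both cases $\tilde Q(T=n)\ge1/(8n^2)$. Finally,
$$H_t=\tilde Q(T=n)\,\mathbf E_Qe^{tY+\zeta(T-n)},$$
and the expectation is at least one by Jensen's inequality.

*Step 2.* For $-s/2\le t\le1-s$ consider the distribution $\mu_t=Qe^{tY}/H_t$ on $\Omega$. Suppose first that $\mu_t(Y>0)\ne1/2$ for all these $t$. By continuity, either $\mu_t(Y\le0)>1/2$ at $t=1-s$, or $\mu_t(Y>0)>1/2$ at $t=-s/2$.

At this endpoint (5.4) gives $\sum_\Omega Qe^{-|tY|}\ge1/(16n^2)$. Therefore
$$Q\{x\in\Omega:\ |tY(x)|\le\log(32n^2)\}\ge\frac1{32n^2}.$$
Since $|t|\ge s(1-s)/2$, the lemma holds in this case.

*Step 3.* Now let $\mu_t(Y>0)=1/2$ for some $t\in[-s/2,1-s]$. Define $W_1=\Omega\cap\{Y\le0\}$ if $t\ge0$, and $W_1=\Omega\cap\{Y>0\}$ if $t<0$. On $W_1$ we have $tY\le0$, so that $Q\ge\mu_t/(8n^2)$ there.

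Call two points of $\Omega$ *neighbours* if they differ by moving one particle. Put $\kappa=1/(16N(n+1))$. Let $V$ be the set of points $x'$ having a neighbour $x$ with $\mu_t(x')\le\kappa N^{-2}\mu_t(x)$. A point has at most $N^2$ neighbours, so $\mu_t(V)\le\kappa$.

Let $W_2$ be the set of $x\in W_1$ having a neighbour $x'\notin W_1$ with
$$\mu_t(x')>\kappa N^{-2}\mu_t(x).\tag{5.5}$$
Every chain of neighbours from $W_1$ to its complement meets $W_2\cup V$. By (5.3) and Assertion 2, $\mu_t(W_2\cup V)\ge2\kappa$. Thus $\mu_t(W_2)\ge\kappa$ and $Q(W_2)\ge\kappa/(8n^2)$.

Put $\gamma=\kappa/(16n^2N(n+1))$. The points of $\Omega$ with $Q_m(x_m)<\gamma$ for some $m$ have $Q$-probability at most $N(n+1)\gamma$. Deleting them from $W_2$ leaves a set $W_3$ with $Q(W_3)\ge\kappa/(16n^2)$.

*Step 4.* It remains to prove that $s|Y|\le CL$ on $W_3$. Take $x\in W_3$ and a neighbour $x'\notin W_1$ satisfying (5.5). Let them differ in the cells $l,m$, and put
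$$\Delta=Y(x')-Y(x),\qquad q=\frac{\nu(x_l')\nu(x_m')}{\nu(x_l)\nu(x_m)}.$$
By (5.1), $n^{-1}e^{s\Delta}\le q\le ne^{s\Delta}$. Recall also that $Q_j\le N\nu$ for every $j$.

If $t\ge0$, then $\Delta>0$. Since $\nu(x_l),\nu(x_m)\ge\gamma/N$, we get $e^{s\Delta}\le nN^2\gamma^{-2}$.

If $t<0$, then $\Delta<0$. We have
$$\frac{Q(x')}{Q(x)}\le N^2\gamma^{-2}\nu(x_l')\nu(x_m')\le N^2\gamma^{-2}q.$$
So (5.5) gives $\kappa N^{-2}\le nN^2\gamma^{-2}e^{(s+t)\Delta}$, where $s+t\ge s/2$.

In both cases $s|\Delta|\le CL$. Zero lies between $Y(x)$ and $Y(x')$, so $|Y(x)|\le|\Delta|$. ∎

**Lemma 5.4.** $\sum_y\max_mQ_m(y)\le d(P)$.

*Proof.* Denote the sum by $\Sigma$. There are at most $v$ distinct $Q_m$, so $\Sigma\le v$. Also
$$\Sigma\le\sum_y\min\{1,N\nu(y)\}\le1+\sqrt n+N\nu\{y>\sqrt n\}\le1+2\sqrt n.$$

The $Q_m$ belong to the exponential family $Q^{(\vartheta)}(y)\propto e^{\vartheta y}z^yf(y)^{s-1}/y!$, with $\vartheta_m=\log(Np_m)$. Let $\mathsf m(\vartheta)$ and $\sigma^2(\vartheta)=\mathsf m'(\vartheta)$ be its mean and variance. By Assertion 1, $\mathsf m'\le\mathsf m$, so $\mathsf m(\vartheta_m)/p_m$ is nonincreasing in $p_m$.

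The average of these ratios with weights $p_m$ is $n$. Hence $\mathsf m(\vartheta_{\max})\le np_{\max}$ and $\mathsf m(\vartheta_{\min})\ge np_{\min}$. Integrating over $[\vartheta_{\min},\vartheta_{\max}]$, we obtain
$$\int\sigma^2d\vartheta\le\omega,\qquad\int\sigma\,d\vartheta\le\sqrt{\omega\tau}.$$

Since $\partial_\vartheta Q^{(\vartheta)}(y)=(y-\mathsf m)Q^{(\vartheta)}(y)$, we have
$$\Sigma\le1+\int\sum_y\big(\partial_\vartheta Q^{(\vartheta)}(y)\big)_+d\vartheta=1+\frac12\int\mathbf E_\vartheta|X-\mathsf m|\,d\vartheta.$$
The last expectation is at most $\sigma$. It is also at most $\mathbf E|X-X'|\le\mathbf E(X-X')^2=2\sigma^2$, where $X'$ is an independent copy of the integer variable $X$. This gives the remaining two bounds. ∎

**Proof of Theorem 3.1(ii).** First let all $p_m$ be positive. Put
$$A_s=ND(\nu\|\pi_{\lambda_n}),\qquad B_s=\sum_mD(Q_m\|\pi_{np_m}).$$
These are nonnegative continuous functions of $s$, and $(1-s)A_s+sB_s=NF(G_P,\lambda_n,s)$.

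By (5.1), both logarithms below are affine in $(Y,T)$, and their $Q$-expectations are $A_s$ and $B_s$. Hence on $\Omega$
$$\log\frac{\nu^{\otimes N}(x)}{\prod_m\pi_{\lambda_n}(x_m)}=A_s+sY(x),\qquad\log\frac{Q(x)}{\prod_m\pi_{np_m}(x_m)}=B_s-(1-s)Y(x).$$
A multinomial probability is a conditional Poisson probability, so it is at least the corresponding Poisson product. Set
$$a_s=A_s+\frac K{1-s},\qquad b_s=B_s+\frac Ks.$$
On the set $W$ of Lemma 5.3 we then have $e^{a_s}M_0\ge\nu^{\otimes N}$ and $e^{b_s}M_P\ge Q$.

Let $\bar Q$ be the average of $Q$ over permutations of the coordinates. Since $W$ and $\phi$ are invariant,
$$e^{a_s}\alpha+e^{b_s}\beta\ge\sum_W\big(\phi\,\nu^{\otimes N}+(1-\phi)\bar Q\big)\ge\sum_W\min(\nu^{\otimes N},\bar Q)\ge\frac{Q(W)^2}{1+\sum\bar Q^2/\nu^{\otimes N}}.$$
The last step is the Cauchy–Schwarz inequality. Lemmas 5.3 and 5.4 and Assertion 3 now give
$$e^{a_s}\alpha+e^{b_s}\beta\ge\frac{e^{-2K}}{1+e(N+1)^{d(P)}}\ge e^{-Cd(P)L}\qquad\text{for all }s\in(0,1).\tag{5.6}$$

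By (3.2), $(1-s)(a_s-a)+s(b_s-b)\le I(G_P)+2K$ for every $s$. We claim that
$$\inf_s\max(a_s-a,\ b_s-b)\le I(G_P)+2K.\tag{5.7}$$
This is clear if the two entries are equal for some $s$. Otherwise, by continuity, the same entry is the larger one for all $s$. If it is the first, use $b_s\ge0$ and let $s\to0$. If it is the second, use $a_s\ge0$ and let $s\to1$. Inequalities (5.6) and (5.7) prove (ii) for positive $P$.

For general $P$, apply this result to $P^t=e^{-t}P+(1-e^{-t})P_0$. We have $d(P^t)\le d(P)$, and $I(G_{P^t})\le I(G_P)+nt$ by (5.2). Let $t\downarrow0$. ∎

**Proof of Theorem 3.2.** Put $\Delta=C_0d(P)L/4$. The given test has $r\le2$. If $C_0$ is large enough, Theorem 3.1(ii) gives $I(G_P)>-\Delta$, and also $6\sqrt{2n}\le e^\Delta$.

Thus for some $s$, with $y=(1-s)a+sb\ge\min(a,b)\ge4\Delta$, we have $NF(G_P,n/N,s)\ge y-\Delta$. By Lemma 5.1(iv),
$$NF(G_P,n'/N,s)\ge(1+4\Delta/y)(y-\Delta)\ge y+\Delta.$$
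Since $n'\le2n$, Theorem 3.1(i) for the sample size $n'$ gives an $h$-test with $r\le1$. ∎

**Proof of Theorem 3.3.** Averaging a test over permutations does not increase its maximal risk. So Theorem 3.1(ii) gives the lower bounds for $R$ in (i) and (iii). In (i) we use the alternatives with $G_P=G_{k/N}$, for which $d(P)\le2$. In (iii) we use $d(P)\le1+2\sqrt n$.

For the upper bounds, take $P\in\Im_\epsilon$ at distance $\epsilon'\ge\epsilon$ from $P_0$. Let $k$ be the number of cells with $p_m>1/N$, and put $w=k/N$. Then $1/N\le w\le1-\epsilon'$. For every concave $\psi$,
$$\int\psi\,dG_P\le w\,\psi\Big(1+\frac{\epsilon'}w\Big)+(1-w)\,\psi\Big(1-\frac{\epsilon'}{1-w}\Big)\le\int\psi\,dG_{k/N}.\tag{5.8}$$
The first inequality is Jensen's. The second holds because the middle expression is concave in $\epsilon'$ and maximal at $\epsilon'=0$.

*Part (i).* For each $k$ take the test of Lemma 5.2 with $G=G_{k/N}$ and nearly optimal parameters. Reject $H_0$ if one of these tests rejects. By (5.8), the maximal risk is at most $6N\sqrt n\exp\{-\min_kI(G_{k/N})\}$.

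*Part (ii).* Let $I_*$ be the infimum in the statement, and fix $\kappa>0$ with $2e^{1+\kappa}\le6$. For $G=G_w$ use the parameter $\mathbf p=(s,y,\log z)$, where
$$s\log c(u_+)=(1-w)y,\qquad s\log c(u_-)=-wy.$$
The function $\Gamma(w,\mathbf p)=NJ-(1-s)a-sb$ is jointly continuous. It is concave in $\mathbf p$ by Lemma 5.1(i).

For each $w\in[1/N,1-\epsilon]$ some $\mathbf p$ gives $\Gamma>I_*-\kappa$, and the same $\mathbf p$ does so in a neighbourhood of $w$. A partition of unity therefore yields a continuous map $\mathbf p(w)$ with $\Gamma(w,\mathbf p(w))>I_*-\kappa$ on the whole interval.

Let $\psi_w$ be the function of Lemma 5.2 for $G_w$ and $\mathbf p(w)$, and put
$$\Psi(w,w')=\int\psi_w\,dG_{w'}=w'\psi_w\Big(\frac{w'+\epsilon}{w'}\Big)+(1-w')\psi_w\Big(\frac{1-w'-\epsilon}{1-w'}\Big).$$
This function is continuous. It is concave in $w'$, being a sum of perspectives of a concave function. By Kakutani's fixed point theorem there is $w$ with $\Psi(w,w)=\max_{w'}\Psi(w,w')$.

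For this $w$, (5.8) shows that the condition of Lemma 5.2 holds for all $P\in\Im_\epsilon$ at once. This gives the required bound. Up to a linear function, $\log f$ has the form (3.4) with $\rho=u_-/u_+$.

*Part (iii).* The number of orbits $O$ of $\Omega$ under permutations is at most the number of partitions of $n$, which is at most $e^{3\sqrt n}$. Put
$$r^*=\sup_{P\in\Im}\sum_O\min\{e^aM_0(O),\ e^bM_P(O)\}.$$
The sum is the least risk of an invariant test at $P$. So $r^*\le6\sqrt n\exp\{-\inf_PI(G_P)\}$ by Theorem 3.1(i).

Reject on the orbits with $e^aM_0(O)\le r^*$. Then $e^a\alpha\le e^{3\sqrt n}r^*$. On every other orbit the minimum must equal its second entry, so $e^b\beta\le r^*$ for all $P\in\Im$. ∎

**Proof of Theorem 3.4.** Put $\ell=\log(1/\delta)$. We have
$$N^{-n}\le R_n\le2^{N+1}e^{-n\epsilon^2/2}.$$
The lower bound follows from $M_0\ge N^{-n}M_P$. For the upper bound, reject when the empirical distribution is at distance at least $\epsilon/2$ from $P_0$, and apply Hoeffding's inequality to every set of cells.

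Consequently $n^*\to\infty$ and $\log(n^*N)=o(\ell)$. By Theorem 3.3(i),
$$E(n^*)\ge(1-o(1))\ell,\qquad E(n^*-1)\le(1+o(1))\ell.$$
By Lemma 5.1(iv), $E(n)/n$ is nondecreasing. So for each fixed $\kappa>0$ we eventually have $E(n)>\ell$ for $n\ge(1+\kappa)n^*$, and $E(n)<\ell$ for $n\le(1-\kappa)(n^*-1)$. ∎

**Proof of Theorem 3.5.** *Part (i).* We first show that the infimum may be restricted to $w\ge w_0$, for some $w_0>0$ independent of $n$.

Put $\ell(w)=-\int\log u\,dG_w$. Every $f\in\mathcal F(G_w)$ satisfies $f(x)\ge e^{-\ell(w)x}$, by Jensen's inequality. Since $F=0$ for the unit mass at 1, Lemma 5.1(ii) gives $\sup_sF(G_w,\lambda_n,s)\le\lambda_n\ell(w)$. As $w\to0$,
$$\ell(w)=-\log(1-\epsilon)+w\log w+O(w).$$
Hence we can fix $w_1$ and $s<1$ with $\ell(w_1)<-s\log(1-\epsilon)$.

For this $s$ and small $w$, take $z=\lambda_nu_-^{-s}$ and $\log c(u_+)=-w^{-(1+s)/2}$. Then $c(u_-)\to1$ as $w\to0$. Since $u_+\le1/w$,
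$$\sum_x\frac{z^xf(x)^s}{x!}\le c(u_+)^se^{zu_+^s}+c(u_-)^se^{\lambda_n}=e^{\lambda_n}+o(1),$$
uniformly for large $n$. So $F(G_w,\lambda_n,s)\ge-s\lambda_n\log(1-\epsilon)-o(1)$. This exceeds $\lambda_n\ell(w_1)$ for all small $w$, as required.

Now let $w\ge w_0$, and choose $w'=k/N$ with $1/N\le w-w'<2/N$. The atoms of $G_{w'}$ satisfy $u'_\pm\ge u_\pm$ and $u_-'\ge1/N$. Let $f'\in\mathcal F(G_{w'})$ have weights $c'_\pm$. Put
$$q=w'/w,\qquad \tilde c=(c'_+)^q(c'_-)^{1-q},\qquad t=(1-q)\log(u_+/u_-')=O(N^{-1}\log N).$$
Split the mass $1-w'$ into $w-w'$ and $1-w$. The inequality between the arithmetic and geometric means gives
$$f'(x)\ge w\tilde c\,\big((u'_+)^q(u'_-)^{1-q}\big)^x+(1-w)c'_-(u_-')^x\ge e^{-tx}\big(w\tilde c\,u_+^x+(1-w)c'_-u_-^x\big).$$
The last bracket belongs to $\mathcal F(G_w)$. By Lemma 5.1(ii),
$$NF(G_{k/N},\lambda_n,s)\le NF(G_w,\lambda_n,s)+O(\log N),$$
uniformly in $s$ and $w\ge w_0$. Both statements now follow from Theorem 3.3(i) and (ii).

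*Part (ii).* Write $\lambda=\lambda_n$ and $g(y)=\log\cosh(\theta y)-\theta^2/2$. Let $\xi\sim\pi_\lambda$ and $Z_n=(\xi-\lambda)/\sqrt\lambda$.

Take $w=\lfloor N/2\rfloor/N$, so that $\sqrt\lambda(u_\pm-1)\to\pm\theta$. Parametrize (3.1) by $(t,y)\in\mathbb R^2$ as follows:
$$z=\lambda e^{y/\sqrt\lambda},\qquad c(u_+)=e^{\lambda(1-u_+)+2(1-w)t},\qquad c(u_-)=e^{\lambda(1-u_-)-2wt}.$$
The variables $Z_n$ converge in distribution to $Z$, and each of their exponential moments stays bounded. Hence
$$J=-\log\mathbf E\,e^{yZ_n}f(\xi)^s\to-\log\mathbf E\,e^{yZ-s\theta^2/2}\cosh^s(\theta Z+t).$$
The limit is strictly concave and even in $(t,y)$, so its maximum is at the origin.

If concave functions converge pointwise to a strictly concave function with an interior maximum, then their suprema converge. Applying this in $(t,y)$ gives $F(G_w,\lambda,s)\to-\log\mathbf Ee^{sg(Z)}$. This limit is strictly concave in $s$ and vanishes at $0$ and $1$, so the same fact gives $\sup_sF(G_w,\lambda,s)\to\mathcal E(\theta)$. Since $L=o(N)$, Theorem 3.3(i) yields
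$$\limsup\,(-N^{-1}\log R_n)\le\mathcal E(\theta).$$

For the converse, let $s\in(0,1)$ attain $\mathcal E(\theta)$, and put $h(x)=\log\cosh(2\epsilon(x-\lambda))-\theta^2/2$. The stated test is $\{S_N^h>0\}$. Since $M_P(x)\le e\sqrt n\prod_m\pi_{np_m}(x_m)$ for every $P$,
$$\alpha\le e\sqrt n\,\big(\mathbf Ee^{sh(\xi)}\big)^N=e^{-N\mathcal E(\theta)+o(N)},\qquad\beta\le e\sqrt n\,\exp\sum_m\psi_n(y_m).$$
Here $y_m=\sqrt\lambda(Np_m-1)$ and
$$\psi_n(y)=\log\sum_x\pi_{\lambda+y\sqrt\lambda}(x)e^{-(1-s)h(x)}.$$

The functions $\psi_n$ are concave by Assertion 1. They converge pointwise to $\psi(y)=\log\mathbf Ee^{-(1-s)g(Z+y)}$. This limit is concave, even, analytic and nonconstant, so $\kappa=-\psi'(\theta)>0$. Also
$$e^{\psi(\theta)}=\tfrac12\big(e^{\psi(\theta)}+e^{\psi(-\theta)}\big)=\mathbf Ee^{sg(Z)}=e^{-\mathcal E(\theta)}.$$

By concavity, $\psi_n'(\pm\theta)\to\mp\kappa$. The tangents at $\pm\theta$ therefore give, uniformly in $y\ge-\sqrt\lambda$,
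$$\psi_n(y)\le-\mathcal E(\theta)+\kappa\theta+o(1)-(\kappa-o(1))|y|.$$
For $P\in\Im_\epsilon$ we have $N^{-1}\sum_m|y_m|\ge2\epsilon\sqrt\lambda\to\theta$. Hence $\beta\le e^{-N\mathcal E(\theta)+o(N)}$ uniformly over $\Im_\epsilon$. ∎

## Appendix

**Assertion 1.** Let $y!\,q(y)$, $y\ge0$, be a positive log-concave sequence. For every $u>0$, the distribution proportional to $q(y)u^y$ has variance at most its mean. The function $u\mapsto\log\sum_yq(y)u^y$ is concave on $[0,\infty)$.

*Proof.* This is a standard property of ultra log-concave sequences. Let $X$ have the stated distribution. The ratio $\varrho(y)=u(y+1)q(y+1)/q(y)$ is nonincreasing, and $\mathbf E\varrho(X)=\mathbf EX$. By Chebyshev's association inequality,
$$\mathbf EX(X-1)=\mathbf EX\varrho(X)\le(\mathbf EX)^2.$$
The second derivative of the function in question is $u^{-2}\big(\mathbf EX(X-1)-(\mathbf EX)^2\big)$. ∎

**Assertion 2.** Let $\mu(x)\propto\prod_mq_m(x_m)$ on $\Omega$, where the sequences $q_m$ are positive and log-concave. If every chain of neighbours from a set $W'$ to a set $W''$ contains a point of $V$, then
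$$\mu(V)\ge\frac{\mu(W')\mu(W'')}{2N(n+1)}.$$

*Proof.* For $j<N$ the convolution $\bar q_j=q_{j+1}*\dots*q_N$ is log-concave. Suppose that $l$ particles remain after the first $j-1$ cells. Then $x_j$ has the unimodal conditional distribution
$$\kappa_{j,l}(y)\propto q_j(y)\bar q_j(l-y),\qquad0\le y\le l.$$
The ratio $\kappa_{j,l+1}(y)/\kappa_{j,l}(y)$ is nondecreasing in $y$, and the ratio $\kappa_{j,l+1}(y+1)/\kappa_{j,l}(y)$ is nonincreasing. So the quantile functions satisfy
$$\chi_{j,l}\le\chi_{j,l+1}\le\chi_{j,l}+1.\tag{A.1}$$

Generate $X(U)\sim\mu$ by applying these quantile functions successively to independent uniform variables $U_1,\dots,U_{N-1}$. Suppose that $x_j$ is changed by one and the later coordinates are recomputed with the same uniform variables. By (A.1), exactly one later coordinate changes, and it changes by one. The new point is thus a neighbour of the old one.

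Let $U'$ be an independent copy of $U$. For $j=1,\dots,N-1$ in turn, replace $U_j$ by $U_j'$, moving $x_j$ from its old value to its new value in unit steps. This gives a chain of neighbours from $X(U)$ to $X(U')$. It meets $V$ with probability at least $\mu(W')\mu(W'')$.

At stage $j$, condition on $U'_1,\dots,U'_{j-1},U_{j+1},\dots,U_{N-1}$. The old and new values of $x_j$ are then independent, with a common distribution $\kappa=\kappa_{j,l}$. By unimodality, a value $y$ is visited with probability at most
$$2\min\{\kappa[0,y],\ \kappa[y,l]\}\le2(n+1)\kappa(y).$$
Hence the expected number of visits to $V$ at this stage is at most $2(n+1)\mu(V)$. Sum over $j$. ∎

**Assertion 3** (after Han and Niles-Weed 2024). Let $Q_1,\dots,Q_N$ be positive distributions on $\mathbb Z_+$ with average $\nu$. Let $\bar Q$ be the average of their product over permutations. If $\sum_y\max_mQ_m(y)\le d$, then
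$$\sum_x\frac{\bar Q(x)^2}{\nu^{\otimes N}(x)}\le e(N+1)^d.$$

*Proof.* The left side equals $\operatorname{per}(\Gamma)/N!$, where $\Gamma_{lm}=\sum_yQ_l(y)Q_m(y)/\nu(y)$. The matrix $\Gamma/N$ is positive semidefinite and doubly stochastic, and its trace is at most $d$. So its eigenvalues $\ell_j$ lie in $[0,1]$ and sum to at most $d$.

Let $(Z_m)$ be a circular complex Gaussian vector with covariance $\Gamma$. The variable $\Xi=N^{-1}\sum_m|Z_m|^2$ is distributed as $\sum_j\ell_je_j$, with independent standard exponential $e_j$. By Wick's formula and the inequality of the means,
$$\operatorname{per}(\Gamma)=\mathbf E\prod_m|Z_m|^2\le\mathbf E\,\Xi^N.$$
With $t=N/(N+1)$ we obtain
$$\frac{\mathbf E\,\Xi^N}{N!}\le t^{-N}\mathbf Ee^{t\Xi}\le e\prod_j(1-t\ell_j)^{-1}\le e(1-t)^{-d}.\qquad∎$$

**Assertion 4** (Yu 2009, the thinning lemma). Let $Q$ be a distribution on $\mathbb Z_+$ with finite mean. Let $T_\rho Q$ be the distribution of the number of survivors when each of $X\sim Q$ particles is kept independently with probability $\rho\in(0,1)$. Then for every $\lambda>0$,
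$$D(T_\rho Q\|\pi_{\rho\lambda})\le\rho\,D(Q\|\pi_\lambda).$$

The cited lemma is the case in which $\lambda$ equals the mean $\mathsf m$ of $Q$. The general case follows from the identity $D(Q\|\pi_\lambda)=D(Q\|\pi_{\mathsf m})+\mathsf m\log(\mathsf m/\lambda)-\mathsf m+\lambda$.
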